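\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Validation of Matching from the Other Side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We give probably approximately correct (PAC) bounds on the precision and recall of a many-to-many matching between sets $X$ and $Y$, averaged over $Y$, when true matches can be verified only for a sample of $X$. Precision reduces to a population mean. Recall does not, and we determine how much of it can be certified. If each node of $X$ has at most $k$ true matches, then, in the large-population limit, $c|X|/\ln(|Y|/k)$ verified nodes reveal the Laguerre transform of the distribution of missed matches on $[0,c]$, and no more. This identifies the best bound for each such distribution, and a single procedure attains it. The worst-case slack has order $c^{-3/2}e^{-c/2}$. As a special case, we determine up to constant factors the error in counting distinct elements at this sample size.
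\end{abstract}}

\maketitle

\section{Introduction}
\IEEEPARstart{E}{ntity} resolution systems often attach fields to entities, for example phone numbers to people. A person can have several numbers, and a number can be shared by a household or by a whole company. To check such a system, we can select people at random and ask each one for all of their numbers. It is much harder to select a number and find everyone who uses it. So verification is often available on only one side of a matching. Call that side $X$ and the other side $Y$.

Le et al.\ \cite{le14} turn a verified sample of $X$ into PAC bounds on precision and recall. They define both rates at each node of $X$ and then average. The results are population means, so the required sample size does not grow with $|X|$. (Refer to \cite{shekhar26} for recent bounds on population means, and to \cite{anthony26} for audits of recall in candidate generation.) But matchings are also used in reverse, as when an incoming call is looked up, and the averages over $Y$ can be very different. Suppose 100 people each have a private number and share an office number, and an algorithm finds only the office number. Its recall is $1/2$ averaged over people and $1/101$ averaged over numbers. Can a verified sample of $X$ validate the matching from the side of $Y$?

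This paper answers that question. For precision, the methods of \cite{le14} apply after reweighting. For recall, let $n=|X|$, let $k$ bound the number of true matches of a node in $X$, and let $N=|Y|/k$. The critical sample sizes are $s=cn/\ln N$. We give a bound that is valid at every population size. We then show that, as $N\to\infty$, it is optimal for each limiting distribution of per-node counts, with no loss of a constant factor in the slack or in the sample size. If the nodes of $Y$ that have true matches average at most $\mu\le1$ missed matches each, then certifying recall to within $\epsilon$ takes
\begin{equation}\label{eq:headline}
\left(2\ln\frac{\mu}{\epsilon}-3\ln\ln\frac{\mu}{\epsilon}+O(1)\right)\frac{n}{\ln N}
\end{equation}
verified nodes in the worst case. Power-law distributions of missed matches require the same leading term. For light-tailed distributions, any $c>0$ suffices.

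Our problem is related to counting the distinct colors in an urn of $n$ balls. Valiant and Valiant \cite{valiant11} established the $n/\ln n$ scale for problems of this kind. Wu and Yang \cite{wu18} found the sample complexity of counting colors within constant factors for most accuracies. Polyanskiy and Wu \cite{pw19} showed that, for a fixed sampling rate $p\le1/2$, the best normalized error is $n^{-p/(2(1-p))}$ within logarithmic factors. Substituting $p=c/\ln n$ suggests the leading constant in (\ref{eq:headline}), though at that rate the error is a constant, and logarithmic factors overwhelm it. Jana et al.\ \cite{jpw20} found the worst-case order of the error in estimating the whole distribution of color multiplicities. To our knowledge, the distribution-by-distribution limit and the order $c^{-3/2}e^{-c/2}$ are new even for urns.

We borrow several tools from this literature. Optimizing over all distributions consistent with a sample goes back to \cite{efron76} and is central to \cite{valiant11}. Laguerre polynomials appear in the analyses of \cite{jpw20} and \cite{pw19}. The generating functions behind our hard examples are of the kind used in \cite{psw17}.

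Section \ref{sec:tools} collects tools for sampled counts. Section \ref{sec:holdout} gives the bounds for holdout algorithms. Section \ref{sec:best} shows that the recall bound is the best possible, and Section \ref{sec:sizes} derives sample sizes. Section \ref{sec:extensions} treats algorithms developed on all data, and urns. Section \ref{sec:sampling} describes the sampling procedure, Section \ref{sec:numbers} evaluates some of the formulas, and Section \ref{sec:discussion} lists open questions.

\section{Tools for Sampled Counts}\label{sec:tools}
If each node of $X$ is sampled independently with probability $p$, then a count $m$ is observed as $M\sim\Bin(m,p)$. This section gives estimators for functions of $m$ and describes what they leave undetermined.

\subsection{Laguerre Polynomials}
Let $L_m(u)=\sum_{i=0}^m\binom{m}{i}(-u)^i/i!$. We use two standard facts \cite{szego75}. The functions $e^{-u/2}L_m(u)$ form an orthonormal basis of $L^2(0,\infty)$, and
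\begin{equation}\label{eq:szego}
|L_m(u)|\le e^{u/2}\qquad(u\ge0).
\end{equation}
Since $\E\binom{M}{i}=p^i\binom{m}{i}$,
\begin{equation}\label{eq:thin}
\E L_M(u/p)=L_m(u).
\end{equation}
So $L_m(u)$ has an unbiased estimator of magnitude at most $e^{u/(2p)}$, however large $m$ is. An average of $N$ independent such estimators is accurate until $e^{u/(2p)}$ approaches $\sqrt N$, which happens at $u=p\ln N$.

\subsection{Direct Inversion}
Small counts can be recovered directly, in the manner of Goodman \cite{goodman49}. Let $g_a(A)$ be the coefficient of $z^a$ in $(1+(z-1)/p)^A$. If $A\sim\Bin(a',p)$, then this polynomial has expectation $z^{a'}$. So
\begin{equation}\label{eq:goodman}
\E g_a(A)=\mathbf{1}_{\{a'=a\}},\qquad |g_a(A)|\le(2/p)^{A}.
\end{equation}

\subsection{Transforms That Vanish on an Interval}
For an absolutely summable real sequence $b=(b_m)_{m\ge0}$, define
\[
\hat b(u)=\sum_m b_mL_m(u),\qquad G(z)=\sum_m b_mz^m .
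\]
Let $\mathcal H^2$ be the Hardy space of power series with square-summable coefficients, and let
\[
I_c(z)=\exp\left(-\frac c2\cdot\frac{1+z}{1-z}\right),\qquad \psi(c)=c^{-3/2}e^{-c/2}.
\]
The first lemma is a form of the classical correspondence between translations and inner functions \cite{hoffman62}.

\begin{lemma}[Factorization]\label{lem:factor}
Let $c>0$. Then $\hat b=0$ on $[0,c]$ if and only if $G=I_cK$ for some $K\in\mathcal H^2$. In that case $|K|\le\|b\|_1$ on the unit disc, and every derivative of $G$ tends to zero as $z\uparrow1$.
\end{lemma}

\begin{IEEEproof}
Let $U:L^2(0,\infty)\to\mathcal H^2$ be the unitary map that sends $e^{-u/2}L_m(u)$ to $z^m$. For $|z|<1$,
\[
(Uf)(z)=\frac1{1-z}\int_0^\infty f(u)I_u(z)\,du .
\]
For basis functions this follows by integrating $L_m(u)e^{-u/(1-z)}$ term by term, and it extends by continuity. Since $I_{u+c}=I_uI_c$, translating $f$ to the right by $c$ multiplies $Uf$ by $I_c$. Apply this to the continuous function $f(u)=e^{-u/2}\hat b(u)$, for which $Uf=G$, to get the equivalence.

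On the unit circle $|I_c|=1$ almost everywhere. So $|K|=|G|\le\|b\|_1$ there, and hence $|K|\le\|b\|_1$ inside. For $0<z<1$ and $|\zeta-z|\le(1-z)/2$, we have $|I_c(\zeta)|\le\exp(c/2-2c/(3(1-z)))$. Cauchy's estimates now give the claim about derivatives.
\end{IEEEproof}

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $c\ge1$.
\begin{enumerate}
\item If $\hat b=0$ on $[0,c]$, then $|G(z)|\le O(\psi(c))\sum_m m|b_m|$ for all $z\in[0,1)$, with an absolute constant.
\item For an integer $j\ge2$, let $b$ be the coefficient sequence of $G(z)=(1-z)^{2j}I_c(z)$. Then $\hat b=0$ on $[0,c]$, $b_0=e^{-c/2}$, and $\sum_m(c+m)^{2j}b_m^2=O(c^{2j})$, with a constant that depends only on $j$.
\end{enumerate}
\end{lemma}

The proof is in the appendix.

\section{Validation for Holdout Algorithms}\label{sec:holdout}
Let $T\subseteq X\times Y$ be the true matches. Let $H\subseteq X\times Y$ be the matches computed by a holdout algorithm, meaning one developed independently of the validation sample. Write $T(x)$, $T(y)$, and $H(y)$ for the sets of partners of a node. We know all of $H$, and we know $T(x)$ for each sampled $x$.

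Call $(H,T)$ an \emph{instance} if
\begin{equation}\label{eq:class}
|T(x)|\le k\ \text{ for all }x\in X,\qquad |T|\le d\,|Y| ,
\end{equation}
where $k$ and $d$ are known. Some limit on $|T(x)|$ is necessary, since one unsampled node that truly matches all of $Y$ can halve the recall. The second condition follows from the first if $d=kn/|Y|$. Recall that $n=|X|$ and $N=|Y|/k$.

The \emph{type} of $y\in Y$ lists its numbers of algorithm matches, hits, and misses:
\[
h_y=|H(y)|,\qquad a_y=|H(y)\cap T(y)|,\qquad m_y=|T(y)-H(y)| .
\]
Let $Y_H=\{y:h_y>0\}$ and $Y'=\{y:a_y+m_y>0\}$. Exchanging the roles of $X$ and $Y$ in the definitions of \cite{le14} gives
\[
P_Y=\frac1{|Y_H|}\sum_{y\in Y_H}\frac{a_y}{h_y},\qquad
R_Y=\frac1{|Y'|}\sum_{y\in Y'}\frac{a_y}{a_y+m_y}.
\]
We take ratios with denominator zero to be zero.

\begin{theorem}[Precision]\label{thm:precision}
Let $S$ be a size-$s$ sample drawn uniformly without replacement from $X$, and let $f(x)=\sum_{y:(x,y)\in H\cap T}1/h_y$. With probability at least $1-\delta$,
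\[
P_Y\ge\frac n{|Y_H|}\left(\frac1s\sum_{x\in S}f(x)-k\sqrt{\frac{\ln(1/\delta)}{2s}}\right).
\]
\end{theorem}

\begin{IEEEproof}
We have $|Y_H|P_Y=\sum_{x\in X}f(x)$ and $0\le f\le k$. Apply Hoeffding's inequality for sampling without replacement \cite{hoeffding63}.
\end{IEEEproof}

This works because the denominators $h_y$ are known. The denominators for recall are not.

A \emph{profile} is a probability distribution $\pi$ on types $(h,a,m)$, which are triples of nonnegative integers with $a\le h$. The profile of an instance is the distribution of the type of a uniformly random $y$. Define
\[
R(\pi)=\frac{\E_\pi[a/(a+m)]}{\Pr_\pi\{a+m>0\}},\qquad
F_\pi(h,a,u)=\sum_m\pi(h,a,m)L_m(u).
\]
An instance with profile $\pi$ has $R_Y=R(\pi)$.

For now, sample each $x$ independently with probability $p$. (Section \ref{sec:sampling} converts a fixed-size sample to this form.) Let $A_y$ and $M_y$ be the numbers of sampled hits and misses of $y$. Fix a finite set $Q$ of triples $(h,a,u)$ with $u\ge0$. For each triple, compute an estimate and a radius:
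\begin{align}
\hat F(h,a,u)&=\frac1{|Y|}\sum_{y:h_y=h}g_a(A_y)L_{M_y}(u/p),\nonumber\\
r(h,u)&=(2/p)^h\,e^{u/(2p)}\sqrt{\frac{2d\ln(2|Q|/\delta)}{N}}.\label{eq:radius}
\end{align}
Call a profile $\pi'$ \emph{feasible} if it has the known distribution of $h$, is supported on $m\le n$, has $\E_{\pi'}(a+m)\le d$, and satisfies $|F_{\pi'}-\hat F|\le r$ on $Q$. Let $B$ be the infimum of $R(\pi')$ over feasible profiles, or zero if there are none. Computing $B$ is a finite linear-fractional program.

\begin{theorem}[Recall]\label{thm:recall}
For every instance, with probability at least $1-\delta$, the true profile is feasible, and so $R_Y\ge B$.
\end{theorem}

\begin{IEEEproof}
For each $y$, the counts $A_y$ and $M_y$ are independent, because they concern disjoint subsets of $X$. By (\ref{eq:thin}) and (\ref{eq:goodman}), $\hat F$ is unbiased for the transform $F_\pi$ of the true profile. By (\ref{eq:szego}) and (\ref{eq:goodman}), each term of its sum has magnitude at most $V=(2/p)^he^{u/(2p)}$. Adding or removing $x$ affects at most $|T(x)|$ terms, so it changes $\hat F$ by at most $2V|T(x)|/|Y|$. By (\ref{eq:class}), the squares of these changes sum to at most $4V^2d/N$. McDiarmid's inequality \cite{mcdiarmid89} gives
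\[
\Pr\{|\hat F-F_\pi|>r\}\le2\exp\left(-\frac{r^2N}{2V^2d}\right)=\frac{\delta}{|Q|}.
\]
Take a union bound over $Q$.
\end{IEEEproof}

\section{The Best Possible Bound}\label{sec:best}
In this section we identify the limiting value of $B$ and show that no method improves on it. Fix $d>0$ and $\delta\in(0,1)$. Let $N\to\infty$ through integers, with $n\ge dN$. Otherwise $n$ and $k$ may vary freely. The sample consists of $s$ nodes drawn uniformly without replacement, where
\begin{equation}\label{eq:scale}
\frac{s\ln N}{n}\to c .
\end{equation}
A \emph{valid bound} is any function of $H$ and the verified sample, possibly randomized, that exceeds $R_Y$ with probability at most $\delta$ on every instance. Convergence of profiles means convergence in total variation.

Call $\pi$ \emph{proper} if $0<\E_\pi(a+m)<\infty$. For $c>0$, write $\pi'\sim_c\pi$ if
\[
F_{\pi'}(h,a,u)=F_\pi(h,a,u)\quad\text{for all }h,a\text{ and all }u\in[0,c].
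\]
Setting $u=0$ shows that such profiles have the same distribution of $(h,a)$. By Lemma \ref{lem:factor} and monotone convergence, they also have the same moments of $m$ given $(h,a)$, finite or not. In particular, if $\pi$ is proper then so is $\pi'$, and $R$ is continuous at both. Define
\[
R_c(\pi)=\inf\{R(\pi'):\pi'\sim_c\pi\}.
\]
This is nondecreasing in $c$ and at most $R(\pi)$.

\begin{theorem}[Attainable Recall]\label{thm:attain}
Let $c>0$. The parameters of $B$ can be chosen, without knowledge of $\pi$, so that $B$ is a valid bound with the following property. If the profiles of a sequence of instances converge to a proper $\pi$, then for every $\eta>0$,
\[
\Pr\{B\ge R_c(\pi)-\eta\}\to1 .
\]
\end{theorem}

\begin{IEEEproof}
Use the procedure of Section \ref{sec:sampling}, with $p=(s-s^{2/3})/n$. Since $s\to\infty$, the procedure succeeds with probability tending to one, and $p\ln N\to c$. Use $\min(\delta,1/N)$ as the failure probability in (\ref{eq:radius}). Let $Q$ consist of the triples with $a\le h\le\ln\ln N$ and with $u$ among $\lceil\ln N\rceil$ equally spaced points spanning $[0,\,p(\ln N-\sqrt{\ln N})]$. Every radius is then at most
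\[
r_N=(2/p)^{\ln\ln N}\,e^{-\sqrt{\ln N}/2}\,O(\sqrt{\ln N}).
\]
The first factor is $\exp(O((\ln\ln N)^2))$, so $r_N\to0$.

Let $\pi_N$ be the true profile. Let $\Pi_N$ be the set of profiles that have the same distribution of $h$ as $\pi_N$, have $\E(a+m)\le d$, and have transforms within $2r_N$ of $F_{\pi_N}$ on $Q$. When $\pi_N$ is feasible, every feasible profile lies in $\Pi_N$. So it suffices to show that $\liminf R(\pi'_N)\ge R_c(\pi)$ for every sequence $\pi'_N\in\Pi_N$.

Such a sequence is tight, so each subsequence has a further subsequence that converges to some profile $\pi'$. By (\ref{eq:szego}), transforms are continuous in $u$, and convergence of profiles implies uniform convergence of transforms on bounded intervals. The grids become dense in $[0,c]$ and eventually include each pair $(h,a)$. So $\pi'\sim_c\pi$, and along the subsequence $R(\pi'_N)\to R(\pi')\ge R_c(\pi)$.
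\end{IEEEproof}

\begin{theorem}[Optimality]\label{thm:optimal}
Let $0\le c<c'$, let $\eta>0$, and let $\pi$ be proper with $\E_\pi(a+m)<d$. For any sequence of valid bounds $B'$, there is a sequence of instances whose profiles converge to $\pi$ and for which
\[
\limsup\Pr\{B'>R_{c'}(\pi)+\eta\}\le\delta .
\]
\end{theorem}

A monotone function has at most countably many jumps. So for each such $\pi$, the two theorems meet at all but countably many values of $c$.

\begin{IEEEproof}
Choose $\pi'\sim_{c'}\pi$ with $R(\pi')<R_{c'}(\pi)+\eta/2$. We build random instances from $\pi$ and from $\pi'$ that the sample cannot tell apart. Fix $c<c_1<c_2<c'$, and set
\[
p=\frac{c_1}{\ln N},\qquad q=\frac{c_2}{\ln N},\qquad
\tau=\frac{1-q}{1-p},\qquad\theta=\frac{\tau p}{q}.
\]
Then $\tau\uparrow1$ and $\theta\to c_1/c_2<1$.

\emph{Step 1: One node.}
Draw $(h,a,m)$ from $\pi$. Set $\tilde m=m$ with probability $\tau^m$, and $\tilde m=0$ otherwise. Then, independently with probability $p^2$, replace $\tilde m$ by a geometric variable on $\{0,1,\ldots\}$ with mean $\theta/((1-\theta)p)$. The first change suppresses very large counts, and the second masks those that remain. By dominated convergence,
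\begin{equation}\label{eq:close}
\E|\tilde m-m|\to0 .
\end{equation}
Let $M\sim\Bin(\tilde m,p)$, and let $P$ be the distribution of $(h,a,M)$. Define $P'$ from $\pi'$ in the same way. We claim that $\chi^2(P\,\|\,P')=o(1/N)$.

Fix a pair $(h,a)$ with probability $w>0$, and let
\[
\nu_j=\sum_m\pi(h,a,m)\binom mj q^j(1-q)^{m-j}.
\]
Define $\nu'_j$ from $\pi'$, and let $D(u)=F_\pi(h,a,u)-F_{\pi'}(h,a,u)$. By (\ref{eq:thin}) and orthonormality,
\[
\nu_j-\nu'_j=\int_0^\infty D(qv)L_j(v)e^{-v}\,dv ,
\]
where (\ref{eq:szego}) justifies exchanging sum and integral. The function $D$ vanishes on $[0,c']$, and $|D(u)|\le2we^{u/2}$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\|\nu-\nu'\|_2^2\le4w^2\int_{c'/q}^\infty e^{-(1-q)v}\,dv=O\left(w^2N^{-c'/c_2}\right).
\end{equation}
Now $\tau^mp^j(1-p)^{m-j}=\theta^jq^j(1-q)^{m-j}$, and a binomial sample of a geometric count is geometric. Therefore
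\[
P(h,a,j)=(1-p^2)\Big[\theta^j\nu_j+\mathbf 1_{\{j=0\}}\Big(w-\sum_i\theta^i\nu_i\Big)\Big]+p^2w(1-\theta)\theta^j ,
\]
and likewise for $P'$. For $j\ge1$, the two probabilities differ by at most $\theta^j|\nu_j-\nu'_j|$. For $j=0$, they differ by at most $\|\nu-\nu'\|_2/\sqrt{1-\theta^2}$. Since $P'(h,a,j)\ge p^2w(1-\theta)\theta^j$, the pair $(h,a)$ contributes $O(\|\nu-\nu'\|_2^2/(p^2w))$ to $\chi^2$. Apply (\ref{eq:bessel}) and sum over $(h,a)$:
\[
\chi^2(P\,\|\,P')=O\left(N^{-c'/c_2}\ln^2N\right)=o(1/N).
\]
The $N$-fold products have divergence $(1+\chi^2)^N-1\to0$, so their total variation distance tends to zero.

\emph{Step 2: Instances.}
Let $\bar a$ and $\bar m$ be the means of $a$ and $m$, which are the same under $\pi$ and $\pi'$. Write $d=\bar a+\bar m+2\gamma$, with $\gamma>0$. Split $X$ into a set $X_1$ of size $\lceil(\bar a+\gamma)N\rceil$ and the rest, $Z$. Then $|Z|\ge(\bar m+\gamma)N-1$. Split $Y$ into $N$ groups of $k$ nodes. The nodes of a group will have identical matches.

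Draw $(h_i,a_i,\tilde m_i)$ independently for each group $i$, as in Step 1. By (\ref{eq:close}) and the law of large numbers, there is a sequence $\xi_N\to0$ such that, under either profile, with probability tending to one,
\begin{equation}\label{eq:good}
\sum_ia_i\le(\bar a+\gamma)N,\qquad\Big|\sum_i\tilde m_i-\bar mN\Big|\le\xi_NN .
\end{equation}
If (\ref{eq:good}) fails, use any fixed instance. Otherwise, following a fixed rule, give each group $i$ its own $a_i$ nodes of $X_1$ as hits. Add other nodes of $X_1$ as false matches until the group has $\min(h_i,|X_1|)$ algorithm matches.

For the misses, fill an urn with $\tilde m_i$ balls of each color $i$ and with $|Z|-\lfloor(\bar m-\xi_N)N\rfloor$ blank balls. By (\ref{eq:good}), it holds between $|Z|$ and $|Z|+2\xi_NN+1$ balls. Deal one ball to each node of $Z$, uniformly at random. A node that receives color $i$ truly matches group $i$. A node that receives a blank has no true match.

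For large $N$ the result satisfies (\ref{eq:class}). Only $o(N)$ balls are left over. With (\ref{eq:close}), this shows that the profile of the instance converges in probability to the profile, $\pi$ or $\pi'$, from which it was built.

\emph{Step 3: Simulation.}
We can simulate the input to $B'$ from the $N$ triples $(h_i,a_i,M_i)$ alone. The pairs $(h_i,a_i)$ determine $H$ and the true matches of all nodes in $X_1$. Form a smaller urn with $M_i$ balls of each color $i$, and include each blank ball with probability $p$. Draw the sample $S$, and deal balls from the smaller urn at random to $S\cap Z$.

The smaller urn is a rate-$p$ sample of the full urn. So whenever it has enough balls, those dealt are a uniform sample without replacement from the full urn, as in the real experiment. Since $p|Z|\to\infty$ and $c<c_1$, Chebyshev's inequality shows that it has enough balls with probability tending to one. The simulation is the same for $\pi$ and $\pi'$. By Step 1, the two distributions of the input to $B'$ are therefore $o(1)$ apart in total variation.

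\emph{Step 4: Conclusion.}
For instances built from $\pi'$, we have $R_Y\to R(\pi')$ in probability. So validity gives $\Pr\{B'>R_{c'}(\pi)+\eta\}\le\delta+o(1)$. By Step 3, the same holds for instances built from $\pi$. It still holds after conditioning on an event, of probability tending to one, on which the profile is within $o(1)$ of $\pi$. For each $N$, select an instance in that event for which the probability is at most its conditional average.
\end{IEEEproof}

\section{Sample Sizes for Recall}\label{sec:sizes}
It remains to measure the slack $R(\pi)-R_c(\pi)$. Define
\[
\mu(\pi)=\frac{\E_\pi m}{\Pr_\pi\{a+m>0\}},
\]
the average number of misses over nodes that have true matches. We use one identity twice. For $\rho\in[0,1]$, let
\[
\phi_\rho(0,m)=-\rho+\rho\,\mathbf 1_{\{m=0\}},\qquad
\phi_\rho(a,m)=-\rho+\int_0^1az^{a-1}z^m\,dz\quad(a\ge1).
\]
The integral equals $a/(a+m)$, so
\begin{equation}\label{eq:linear}
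\E_\pi\phi_\rho=\Pr\nolimits_\pi\{a+m>0\}\,(R(\pi)-\rho).
\end{equation}

\begin{theorem}[Worst-Case Slack]\label{thm:slack}
There is an absolute constant $\kappa$ such that the following hold for all $c\ge1$.
\begin{enumerate}
\item Every proper $\pi$ has $R(\pi)-R_c(\pi)\le\kappa\,\mu(\pi)\psi(c)$.
\item For every $\mu\in(0,1]$, some proper $\pi$ with $\mu(\pi)\le\mu$ and $\E_\pi(a+m)<d$ has $R(\pi)-R_c(\pi)\ge\mu\psi(c)/\kappa$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For the first part, let $\pi'\sim_c\pi$ and $\rho=R(\pi')$. By (\ref{eq:linear}),
\[
\Pr\nolimits_\pi\{a+m>0\}\,(R(\pi)-R(\pi'))=\E_\pi\phi_\rho-\E_{\pi'}\phi_\rho .
\]
For each $(h,a)$, let $b_m=\pi(h,a,m)-\pi'(h,a,m)$. These sum to zero. So the pair contributes $\rho G(0)$ to the right side if $a=0$, and $\int_0^1az^{a-1}G(z)\,dz$ otherwise. By Lemma \ref{lem:extra}, either is at most $O(\psi(c))\sum_mm|b_m|$. Summing over $(h,a)$ and using $\E_{\pi'}m=\E_\pi m$ gives $O(\psi(c))\,\E_\pi m$.

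For the second part, take $b$ from the second part of Lemma \ref{lem:extra}, with $j=2$. By the Cauchy--Schwarz inequality,
\[
V:=\sum_m(1+m)|b_m|\le\Big(\sum_m(c+m)^{-2}\Big)^{1/2}\Big(\sum_m(c+m)^4b_m^2\Big)^{1/2}=O(c^{3/2}).
\]
Let $\lambda=\mu/(2V)$. On type $(0,0,m)$, let $\pi$ put mass $\lambda\max(b_m,0)$ and let $\pi'$ put mass $\lambda\max(-b_m,0)$. Since $\sum_m b_m=0$, both have the same remaining mass $w\ge3/4$. Put it on type $(1,1,0)$. Then $\pi'\sim_c\pi$, $\mu(\pi)\le(\mu/2)/w\le\mu$, and
\[
R(\pi)-R(\pi')=\frac{w}{1-\lambda b_0}-w\ge\frac34\lambda e^{-c/2}=\Omega(\mu\psi(c)).
\]
Finally, mix both profiles with enough of type $(0,0,0)$ to make $\E(a+m)<d$. This preserves $R$, $\mu(\pi)$, and the relation $\sim_c$.
\end{IEEEproof}

Say that $c$ \emph{suffices} for $(\mu,\epsilon)$ if, under (\ref{eq:scale}), there are valid bounds $B'$ with $\Pr\{B'\ge R_Y-\epsilon\}\to1$ whenever the profiles converge to a proper $\pi$ with $\mu(\pi)\le\mu$.

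\begin{theorem}[Sample Size]\label{thm:size}
For $0<\mu\le1$ and $0<\epsilon\le\mu/3$, the infimum of the values of $c$ that suffice is
\[
2\ln\frac\mu\epsilon-3\ln\ln\frac\mu\epsilon+O(1),
\]
with an absolute constant.
\end{theorem}

\begin{IEEEproof}
By Theorems \ref{thm:attain} and \ref{thm:slack}, $c\ge1$ suffices if $\kappa\mu\psi(c)<\epsilon$. By Theorems \ref{thm:optimal} and \ref{thm:slack}, if $c'\ge1$ and $\mu\psi(c')/\kappa>\epsilon$, then no $c<c'$ suffices. Let $\ell=\ln(\mu/\epsilon)$ and $c_0=2\ell-3\ln\ell$, so that $\ell/2\le c_0\le2\ell$. Then
\[
\mu\psi(c_0+t)=\epsilon\,e^{-t/2}\left(\frac{\ell}{c_0+t}\right)^{3/2}.
\]
For a large absolute constant $t_0$, the first condition holds at $c_0+t_0$. The second holds at $c_0-t_0$, unless $c_0-t_0<1$, in which case the lower bound is trivial.
\end{IEEEproof}

The hard profiles above are specially constructed, but their leading-order cost is shared by a familiar class.

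\begin{theorem}[Heavy and Light Tails]\label{thm:tails}
Let $\pi$ be proper, with $R(\pi)>0$.
\begin{enumerate}
\item Suppose $\pi(h_0,a_0,m)\ge\beta(1+m)^{-j}$ for all $m\ge0$, for some pair $(h_0,a_0)$, some $\beta>0$, and some integer $j\ge2$. Then $R_c(\pi)<R(\pi)$ for all $c>0$, and $R(\pi)-R_c(\pi)=e^{-c/2+O(\ln c)}$ as $c\to\infty$.
\item Suppose $\E_\pi e^{\beta\sqrt m}<\infty$ for some $\beta>0$. Then $R_c(\pi)=R(\pi)$ for all $c>0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For the first part we may assume $c\ge1$, by monotonicity. Constants may depend on $\pi$. The sequence $b$ in the second part of Lemma \ref{lem:extra} has $|b_m|=O(c^j(1+m)^{-j})$. So, for some $\lambda=\Omega(c^{-j})$, subtracting $\lambda b_m$ from each $\pi(h_0,a_0,m)$ gives a profile $\pi'\sim_c\pi$. Apply (\ref{eq:linear}) to both profiles, with $\rho=R(\pi)$. This shows that $R(\pi)-R(\pi')$ is at least $\lambda\rho G(0)$ if $a_0=0$, and at least $\lambda\int_0^1a_0z^{a_0-1}G(z)\,dz$ otherwise. The function $G$ is positive on $[0,1)$ and is $\Omega(e^{-c/2})$ on $[0,1/(2c)]$. So the slack is $\Omega(c^{-j-a_0}e^{-c/2})$. Theorem \ref{thm:slack} gives the upper bound.

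For the second part, let $\pi'\sim_c\pi$, condition on $(h,a)$, and give $\sqrt m$ a random sign. Under $\pi$, the resulting variable has a moment generating function near zero, so its moments determine its distribution. It has the same moments under $\pi'$. Hence $\pi'=\pi$.
\end{IEEEproof}

The first part applies even if every node of $Y$ has a hit. So the difficulty does not come only from counting $Y'$.

\section{Extensions}\label{sec:extensions}
The feasible set in Theorem \ref{thm:recall} is a confidence set for the whole profile. This section gives two further uses for it.

\subsection{Complete Algorithms}
Let $C$ be the matches of an algorithm developed on all data, including the validation sample. The withhold-and-gap strategy of \cite{le14} and \cite{bax15} carries over. Let $g$ be the fraction of nodes $y\in Y$ with $H(y)\not\subseteq C(y)$, which can be computed without verification. Only these nodes can lose recall when $C$ replaces $H$, and each loses at most one. So whenever the true profile of $(H,T)$ is feasible, the recall of $C$ averaged over $Y'$ is at least
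\[
\inf_{\pi'\text{ feasible}}\frac{\E_{\pi'}[a/(a+m)]-g}{\Pr_{\pi'}\{a+m>0\}}.
\]
This holds with probability at least $1-\delta$, however $C$ depends on the sample.

\subsection{Distinct Elements}
An urn of $n$ colored balls is an instance with $H$ empty, $k=d=1$, and $|Y|=n$. Here $m_y$ is the number of balls of color $y$, and $\hat F$ does not depend on the names of the colors.

\begin{theorem}[Distinct Elements]\label{thm:distinct}
Fix $c\ge1$, and draw $(c+o(1))n/\ln n$ balls without replacement. Let $\epsilon^*(c)$ be the infimum of the $\epsilon$ for which the number of colors can be estimated to within $\epsilon n$, with probability tending to one uniformly over urns. Then $\epsilon^*(c)=\Theta(c^{-3/2}e^{-c/2})$, with absolute constants.
\end{theorem}

\begin{IEEEproof}
For the upper bound, report $n\Pr_{\pi'}\{m>0\}$ for any feasible $\pi'$, using the parameters of Theorem \ref{thm:attain}. True and feasible profiles have $\E m\le1$, so they are tight. As in the proof of that theorem, when the true profile is feasible, every pair of subsequential limits satisfies $\pi'\sim_c\pi$. By Lemma \ref{lem:extra} with $z=0$, their masses at $m=0$ differ by $O(\psi(c))$.

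For the lower bound, take the pair constructed in Theorem \ref{thm:slack}, with $\mu=1$ and with $c+1$ in place of $c$. Put the remaining mass $w$ on type $(0,0,0)$, and omit the final mixing. Both profiles have $0<\E m\le1/2$, and their masses at $m=0$ differ by $\lambda b_0=\Omega(\psi(c))$. Steps 1 to 3 in the proof of Theorem \ref{thm:optimal} turn them into asymptotically indistinguishable random urns. Treating the blanks as one more color changes each count by at most one.
\end{IEEEproof}

\section{Sampling Procedure for a Fixed Sample Size}\label{sec:sampling}
Theorem \ref{thm:recall} samples nodes independently, but verification usually has a fixed budget. Let $S$ be a size-$s$ sample drawn uniformly without replacement, with $s\ge2$, and let $p=(s-s^{2/3})/n$. Proceed as follows:
\begin{enumerate}
\item Draw $i$ from $\Bin(n,p)$.
\item If $i>s$, report the bound zero.
\item Otherwise, compute $B$ from a uniformly random size-$i$ subset of $S$.
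\end{enumerate}
To see that this is valid, order $X$ at random and let $S$ be the first $s$ nodes. The first $i$ nodes form an independent rate-$p$ sample. The procedure reports either the bound for that sample or zero, and zero cannot exceed the recall. By Chebyshev's inequality, Step 2 applies with probability at most $s^{-1/3}$.

\section{Numerical Results}\label{sec:numbers}
This section evaluates some of the formulas to give a sense of scale. Take $|X|=120$ million, as in \cite{le14}. Let $|Y|=|X|$, $k=d=1$, and $\delta=0.05$, and suppose $H$ matches two thirds of $Y$. With 100,000 verified nodes, the margin for precision in Theorem \ref{thm:precision} is $0.0058$. For recall, the same sample gives only $c\approx0.016$. Each unit of $c$ costs about 6.5 million verified nodes.

Now let $p=0.1$, so that $p\ln N\approx1.86$, and let $|Q|=100$. The radii (\ref{eq:radius}) for $h=0$ are:
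\begin{center}
\begin{tabular}{c|cccc}
$u$ & 0 & 0.5 & 1.0 & 1.5\\\hline
$r(0,u)$ & 0.0004 & 0.0045 & 0.055 & 0.67
\end{tabular}
\end{center}
The cutoff is visible, but it comes before $p\ln N$, and it comes earlier still for $h>0$. The limits in Sections \ref{sec:best} and \ref{sec:sizes} take $N\to\infty$ with $c$ fixed, and $B$ approaches them slowly. At a given population size, Theorem \ref{thm:recall} is the statement to use.

\section{Discussion}\label{sec:discussion}
A verified sample from one side of a matching validates precision on the other side by a population mean. For recall on the other side, it determines a transform of the miss counts up to a cutoff. The best bound is the least recall among the profiles that agree with the truth up to that cutoff.

One direction for further work is to sharpen the finite-sample bound. Radii based on observed variances should improve on (\ref{eq:radius}), especially when no node of $Y$ has many misses. It would also be useful to know how far below $n/\ln N$ the sample size can go for each light-tailed profile, and whether $R_c(\pi)$ ever jumps as a function of $c$.

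Another direction is to change the sampling design. We could choose which nodes of $X$ to verify based on $H$ and on earlier results, or pay a higher price to verify a few nodes of $Y$ directly. The best use of a budget that allows both kinds of verification remains open.

\section*{Appendix}
\subsection*{Proof of Lemma \ref{lem:extra} from Section \ref{sec:tools}}
\begin{IEEEproof}
\emph{Part 1.} Write $G=I_cK$, as in Lemma \ref{lem:factor}. Since $\sum_mb_m=\hat b(0)=0$, we have $\sum_m(1+m)|b_m|\le3\sum_mm|b_m|$. For $1/2\le z<1$,
\[
|G(z)|\le e^{-3c/2}\|b\|_1\le\psi(c)\|b\|_1 .
\]
For $0\le z\le1/2$ we have $I_c(z)\le e^{-c/2}$, so it suffices to show that $|K(z)|=O(c^{-3/2})\sum_m(1+m)|b_m|$.

Apply Cauchy's formula on the unit circle to the bounded analytic function $(1+\zeta)K(\zeta)$. Since $1/I_c(e^{it})=e^{i(c/2)\cot(t/2)}$, this gives $K(z)=\frac1{2\pi}\sum_mb_mJ_m$, where
\[
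J_m=\int_0^{2\pi}e^{i\varphi(t)}W(t)\,dt,\qquad
\varphi(t)=mt+\frac c2\cot\frac t2,\qquad
W(t)=\frac{1+e^{it}}{(1+z)(1-ze^{-it})}.
\]
Uniformly in $z$, we have $W(t)=O(|t-\pi|)$, and $W'$ and $W''$ are bounded. We show that $|J_m|=O((1+m)c^{-3/2})$.

First suppose $m\ge c/8$. Van der Corput's lemma \cite[Ch.~VIII, \S1.2]{stein93} states that if $|\varphi''|\ge\Lambda$ on an interval, then the integral of $e^{i\varphi}W$ over it is $O(\Lambda^{-1/2}(\sup|W|+\int|W'|))$, with an absolute constant. Here
\[
|\varphi''(t)|=\frac c4\cdot\frac{|\cos(t/2)|}{\sin^3(t/2)}\ge\frac{c\,|t-\pi|}{4\pi}.
\]
So for each integer $l\ge0$, the two intervals on which $2^{-l-1}\pi\le|t-\pi|<2^{-l}\pi$ contribute $O((c2^{-l})^{-1/2}2^{-l})$. (For $l=0$, take a limit over compact subintervals.) Summing over $l$ gives $|J_m|=O(c^{-1/2})=O(mc^{-3/2})$.

Now suppose $m<c/8$. Then $1/\varphi'(t)=v(t)/c$, where
\[
v(t)=\frac{4\sin^2(t/2)}{4(m/c)\sin^2(t/2)-1}.
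\]
The denominator is at most $-1/2$, so $v$, $v'$, and $v''$ are uniformly bounded. Also $v(0)=v(2\pi)=0$. So we can integrate by parts twice with no boundary terms:
\[
J_m=-\frac1{c^2}\int_0^{2\pi}e^{i\varphi}\,\big(v\,(vW)'\big)'\,dt=O(c^{-2}).
\]

\emph{Part 2.} On the unit disc, $|I_c|\le1$ and $I_c'=-cI_c/(1-z)^2$. By induction, using $c\ge1$ and $|1-z|\le2$, the $l$th derivative of $I_c$ is $O(c^l|1-z|^{-2l})$. By Leibniz's rule, $G=(1-z)^{2j}I_c$ satisfies $G=O(1)$ and $G^{(j)}=O(c^j)$ on the disc. By Parseval's identity,
\[
\sum_mb_m^2=O(1),\qquad\sum_m\big(m(m-1)\cdots(m-j+1)\big)^2b_m^2=O(c^{2j}).
\]
Together these give $\sum_m(c+m)^{2j}b_m^2=O(c^{2j})$. In particular, $b$ is absolutely summable. Lemma \ref{lem:factor}, with $K=(1-z)^{2j}$, shows that $\hat b=0$ on $[0,c]$. Finally, $b_0=G(0)=e^{-c/2}$.
\end{IEEEproof}

\end{document}
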